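# Linear Optimization, Optimality Tests, and Separable Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Polynomial-time algorithms for minimizing a separable convex function over a set of integer vectors usually rest on a linear description of the set or on an exchange axiom. We give a reduction that uses neither. Let $\mathcal F\subseteq\{0,\dots,\Phi\}^n$ be an arbitrary set with one known member, and let the univariate terms of the objective take integer values of absolute value at most $M$. We show that a minimizer can be found in time polynomial in $n$, $\log\Phi$ and $\log M$ from two oracles. One optimizes linear functions over restrictions of $\mathcal F$ to boxes. The other only says whether a given point minimizes a given separable convex function over such a restriction. Oracle lower bounds for deterministic algorithms show that neither can be omitted. With the same linear oracle, a local search guarantee $\alpha$ for nonnegative objectives can be attained up to a factor $1+\xi$, in time that is also polynomial in $\alpha/\xi$. As an application, we obtain a polynomial-time algorithm for neighbor systems with arbitrarily large holes, given a line search oracle.

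## 1 Introduction

Separable convex minimization is the basic nonlinear problem over a set of integer vectors. Fix an index set $E$ of size $n$, an integer $\Phi\ge2$, and a nonempty set $\mathcal F\subseteq\{0,\dots,\Phi\}^E$. We study the problem

$$\textbf{(SC)}\qquad \text{Minimize}\quad G(x)=\omega(x)+\sum_{e\in E}f_e(x(e))\quad\text{subject to } x\in\mathcal F,$$

where each $f_e:\{0,\dots,\Phi\}\to\mathbb Z$ is convex and $\omega:\mathcal F\to\mathbb Z$ is arbitrary. The main case is $\omega=0$. The term $\omega$ costs nothing in the proofs and allows valuated structures. We are given a point $x_0\in\mathcal F$, evaluation oracles for $\omega$ and the $f_e$, and an integer $M\ge1$ bounding $|\omega|$ and every $|f_e|$.

A *box* is a set $\{y\in\mathbb Z^E\mid \ell\le y\le u\}$ with $\ell,u\in\{0,\dots,\Phi\}^E$. An algorithm that solves (SC) over the restrictions of $\mathcal F$ to boxes, for rational objectives, can in particular perform the following two tasks.

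> **(LIN)** Given a box $B$, a point of $\mathcal F\cap B$, and $c\in\mathbb Q^E$, find a minimizer of $\omega+\langle c,\cdot\rangle$ over $\mathcal F\cap B$.
>
> **(TEST)** Given a box $B$, a point $x\in\mathcal F\cap B$, and a separable convex function $g$, decide whether $x$ minimizes $\omega+g$ over $\mathcal F\cap B$.

When a new discrete structure is studied, an algorithm for linear objectives and a local optimality criterion tend to be found first. The criterion gives a descent method, often with only a pseudo-polynomial bound, and a polynomial algorithm for (SC) is then sought separately. We ask whether this last step can always be taken. The earlier work falls into four groups.

**0/1 Sets.** On a subset of $\{0,1\}^E$, every separable function is affine. Optimization is then equivalent to augmentation, that is, to finding a better feasible point when there is one. This is due to Schulz, Weismantel and Ziegler [18] and to Grötschel and Lovász [7]. Schulz [16] extends the equivalence to optimality testing. Orlin, Punnen and Schulz [14] compute approximate local optima in polynomial time.

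**Integer Programs.** Hochbaum and Shanthikumar [10] reduce separable convex to linear integer optimization when the constraint matrix has small subdeterminants. Schulz and Weismantel [17] reduce linear integer optimization to directed augmentation; see also [15]. Graver basis methods handle separable convex objectives [9, 4], and [11] contains recent results for block-structured programs. The reductions in [4, 9, 10, 17] stretch a step by an integer factor or pass to a coarser lattice. Both operations use the fact that the feasible set consists of all lattice points of a polyhedron.

**Jump Systems.** The jump systems of Bouchet and Cunningham [3] may have holes. Ando, Fujishige and Naitoh [2] proved an optimality criterion for them in 1995. A polynomial algorithm followed in 2007, when Shioura and Tanaka [21] derived a domain reduction method from the exchange axiom. Shao and Xu [19] have recently treated valuated jump systems under general degree constraints.

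**Neighbor Systems.** Hartvigsen's neighbor systems [8], defined in Section 6, allow holes of any size. Shioura [20] characterized them by the convex hulls of their restrictions to boxes and proved an optimality criterion. With a membership oracle, he solved (SC) for $\omega=0$ in $\mathrm O(n^3\Phi^2)$ time, and in $\mathrm O(n^4k^2\log^2\Phi)$ time when exchange steps of length at most $k$ suffice. That paper is our starting point. It suggests that linear optimization over box restrictions and an optimality criterion may be all that an algorithm needs.

**Our Results.** We prove that this is so for every set $\mathcal F$: *the problem (SC) reduces to (LIN) and (TEST) in deterministic time polynomial in $n$, $\log\Phi$ and $\log M$* (Theorem 3.1). Nothing is assumed about the holes of $\mathcal F$, or about the number or length of the steps needed to certify optimality. We know of no earlier reduction of this kind for arbitrary sets of integer vectors.

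The reduction also applies to inexact criteria. Given (LIN), a local search guarantee for nonnegative objectives can be attained in polynomial time up to any fixed factor greater than one (Theorem 3.2).

For deterministic algorithms, neither oracle suffices alone (Theorem 5.1). In Section 6 we apply the reduction to sets with bounded steps and to all-neighbor systems with a line search oracle.

The difficulty is that an optimality test may reveal only very short improving steps, and these cannot be stretched in a set with holes. We optimize a linearization of the objective over a growing family of boxes. Either the gain is large, or we find a radius beyond which the gain grows slowly at every small scale. At the linear optimum for that radius, no short step is steep. A convex modification of the objective makes the test report only steep steps. Any step it reports must therefore be long, and so it makes substantial progress.

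Several ingredients have classical sources. Piecewise-linear models are used in [10]. The smoothing function and its local norm come from the theory of self-concordance [12], and related weights appear in [17]. Our choice of radius is a constructive relative of Ekeland's variational principle [5] and of the weak-type maximal inequality of Hardy and Littlewood.

**Organization of This Paper.** Section 2 collects elementary facts. Section 3 states the reduction and derives it from a descent procedure, which is built in Section 4. Section 5 proves the lower bounds, and Section 6 gives the applications.

## 2 Preliminaries

Write $f(x)=\sum_e f_e(x(e))$, $G^*=\min_{\mathcal F}G$, and $L=\log_2(2n\Phi M)$. The smallest box containing $x$ and $y$ is $\mathrm{box}(x,y)$. A power of two may have a negative exponent.

Every convex function $\varphi$ on $\{0,\dots,\Phi\}$ is extended to the real interval $[0,\Phi]$ by linear interpolation. For a closed subinterval $I$, the *deviation* $\mathrm{dev}_\varphi(I)$ is the largest amount by which the chord of $\varphi$ over $I$ exceeds $\varphi$. It is monotone under inclusion and is unchanged when an affine function is added to $\varphi$. If $I$ has integer ends, binary search computes it with $\mathrm O(\log\Phi)$ evaluations.

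**Lemma 2.1.** *If $I_1,\dots,I_m\subseteq I$ have disjoint interiors, then $\sum_j\mathrm{dev}_\varphi(I_j)\le2\,\mathrm{dev}_\varphi(I)$.*

*Proof.* Subtract from $\varphi$ its chord over $I$. The result is convex, vanishes at both ends of $I$, and has minimum $-\mathrm{dev}_\varphi(I)$. Its total variation on $I$ is therefore $2\,\mathrm{dev}_\varphi(I)$. Its deviation on $I_j$ is at most its variation on $I_j$. $\square$

For an integer $s\in[0,\Phi]$ and $\varepsilon>0$, let $\varphi^{s,\varepsilon}$ be the largest convex function on $[0,\Phi]$ that is at most $\varphi+\varepsilon$ everywhere and at most $\varphi(s)$ at $s$. Since $\varphi$ is itself a candidate,

$$\varphi\le\varphi^{s,\varepsilon}\le\varphi+\varepsilon,\qquad \varphi^{s,\varepsilon}(s)=\varphi(s).\tag{2.1}$$

**Lemma 2.2.** *The function $\varphi^{s,\varepsilon}$ equals $\varphi+\varepsilon$ except on at most two affine pieces, which can be found with $\mathrm O(\log\Phi)$ evaluations. Each piece lies over an interval $J$ joining $s$ to an integer $b$, where $\varphi^{s,\varepsilon}(b)=\varphi(b)+\varepsilon$ and $\mathrm{dev}_\varphi(J)\le\varepsilon$.*

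*Proof.* The graph of $\varphi^{s,\varepsilon}$ is the lower convex hull of the point $(s,\varphi(s))$ and the graph of $\varphi+\varepsilon$. If $s<\Phi$, its part to the right of $s$ is a tangent segment followed by that graph. A point of tangency is the least integer $b>s$ such that $b=\Phi$ or

$$(b-s)(\varphi(b+1)-\varphi(b))-\varphi(b)+\varphi(s)\ge\varepsilon .$$

The left side is nondecreasing in $b$, so binary search finds $b$. On $J=[s,b]$, the chord of $\varphi$ lies below the affine function $\varphi^{s,\varepsilon}\le\varphi+\varepsilon$. Hence $\mathrm{dev}_\varphi(J)\le\varepsilon$. The part to the left of $s$ is symmetric. $\square$

For $z\in\mathcal F$, put $f^{z,\varepsilon}(y)=\sum_e f_e^{z(e),\varepsilon}(y(e))$. These are the only functions that we submit to (TEST). By Lemma 2.2, each is specified by $f$ and $\mathrm O(n)$ further numbers.

An *improvement routine* receives $z\in\mathcal F$ and a separable convex function $g$. It either returns $y\in\mathcal F$ with $(\omega+g)(y)<(\omega+g)(z)$, or *fails*. It is *exact* if it fails only when no such $y$ exists. Nothing is assumed about the size of the improvement. The next lemma adapts the variable-fixing argument used for 0/1 sets (cf. [16]).

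**Lemma 2.3.** *An exact improvement routine can be implemented with $\mathrm O(n\log\Phi)$ calls to (TEST).*

*Proof.* Call a box *useful* if it contains $z$ and a point of $\mathcal F$ better than $z$. One call decides whether a box containing $z$ is useful. If the full box is not useful, we fail. Otherwise we take its $2n$ bounds in turn, and tighten each by binary search as far as usefulness allows.

Let $B$ be the final box, with bounds $\ell,u$, and let $y\in\mathcal F\cap B$ be better than $z$. If a bound of $\mathrm{box}(z,y)$ were strictly tighter than that of $B$, it could have been tightened further in its turn. Thus $B=\mathrm{box}(z,y)$, and we return $y=\ell+u-z$. $\square$

## 3 Relationship between Linear and Separable Convex Optimization

### 3.1 Results

**Theorem 3.1.** *For arbitrary $\mathcal F$ and $\omega$ as in Section 1, the problem (SC) can be solved deterministically with $\mathrm O(n^3L^7)$ calls to (LIN) and $\mathrm O(n^3L^6)$ calls to any exact improvement routine. The latter can be replaced by $\mathrm O(n^4L^7)$ calls to (TEST). The number of function evaluations, the sizes of the queries, and the remaining running time are polynomial in $n$ and $L$.*

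Thus, for any family of instances on which (LIN) is solvable in polynomial time, finding separable convex minimizers over box restrictions is polynomially equivalent to recognizing them.

For the approximate version, suppose that $\omega\ge0$. An improvement routine has *ratio* $\alpha\ge1$ if, whenever it fails on $(z,g)$ and all $g_e$ are nonnegative,

$$(\omega+g)(z)\le\alpha\min_{\mathcal F}(\omega+g).$$

Searching a neighborhood whose local optima are $\alpha$-approximate is an example.

**Theorem 3.2.** *Suppose that $\omega$ and all $f_e$ are nonnegative, and let $0<\xi\le1$. Given (LIN) and an improvement routine of known ratio $\alpha$, one can find $x\in\mathcal F$ with $G(x)\le(1+\xi)\alpha G^*$ in oracle time polynomial in $n$, $L$ and $\alpha/\xi$.*

Both theorems follow from a statement that holds for every improvement routine. Put $L_\varepsilon=L+|\log_2\varepsilon|$.

**Theorem 3.3.** *Let $\bar x\in\mathcal F$ and let $\varepsilon$ be a power of two. With $\mathrm O(n^2L_\varepsilon^6)$ calls to (LIN), $\mathrm O(n^2L_\varepsilon^5)$ calls to an improvement routine, and further work polynomial in $n$ and $L_\varepsilon$, one can find either*

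(a) *a point $x\in\mathcal F$ with $G(x)\le G(\bar x)-\varepsilon/8$, or*

(b) *a point $z\in\mathcal F$ with $G(z)>G(\bar x)-\varepsilon/8$ such that the routine has failed on $(z,f^{z,\varepsilon})$.*

Section 4 is devoted to the proof of Theorem 3.3.

### 3.2 Proofs of Theorems 3.1 and 3.2

*Proof of Theorem 3.1.* We maintain $\bar x\in\mathcal F$ and a power of two $\varepsilon$ such that

$$G(\bar x)-G^*\le4n\varepsilon.\tag{3.1}$$

Initially $\bar x=x_0$ and $M\le\varepsilon<2M$. While $4n\varepsilon\ge1$, apply Theorem 3.3. In case (a), replace $\bar x$ by $x$. In case (b), the point $z$ minimizes $\omega+f^{z,\varepsilon}$, so (2.1) gives $G(z)\le G^*+n\varepsilon$. Then $G(\bar x)-G^*\le2n\varepsilon$, and we halve $\varepsilon$.

By (3.1), case (a) occurs at most $32n$ times for each $\varepsilon$. There are $\mathrm O(L)$ values of $\varepsilon$, and each has $L_\varepsilon=\mathrm O(L)$. At termination $G(\bar x)-G^*<1$, so $\bar x$ is optimal by integrality. Lemma 2.3 gives the bound for (TEST). $\square$

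*Proof of Theorem 3.2.* Start with $\bar x=x_0$, and stop if $G(\bar x)=0$. Otherwise apply Theorem 3.3 with the largest power of two $\varepsilon\le\xi G(\bar x)/(4\alpha n)$.

In case (a), replace $\bar x$ by $x$ and repeat. This multiplies $G(\bar x)$ by at most $1-\xi/(64\alpha n)$, so it happens $\mathrm O(\alpha nL/\xi)$ times. In case (b), the ratio of the routine and (2.1) give

$$G(\bar x)<G(z)+\frac{\varepsilon}{8}\le\alpha(G^*+n\varepsilon)+\frac{\varepsilon}{8}\le\alpha G^*+\frac{\xi}{2}\,G(\bar x).$$

Hence $G(\bar x)\le(1+\xi)\alpha G^*$, and we output $\bar x$. Throughout, $L_\varepsilon=\mathrm O(L+\log(\alpha/\xi))$. $\square$

## 4 The Descent Procedure

Fix $\bar x$ and $\varepsilon$. We replace $f$ near $\bar x$ by a function with few breakpoints, smooth it, and use the result as a potential. The improvement routine is always applied to a function $f^{z,\varepsilon}$, never to the model.

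### 4.1 A Local Model

**Lemma 4.1.** *For each $e\in E$ one can compute, with $\mathrm O(\log^3\Phi)$ evaluations, an interval $I_e\subseteq[0,\Phi]$ with integer ends containing $\bar x(e)$, and a convex piecewise-linear function $h_e$ on $I_e$ with $\mathrm O(\log\Phi)$ pieces, such that:*

(i) *$f_e\le h_e\le f_e+3\varepsilon/4$ on $I_e$, and $h_e(\bar x(e))=f_e(\bar x(e))$;*

(ii) *if $s\in I_e$ and $h_e(s)-f_e(s)\le\varepsilon/4$, then every interval $J\subseteq[0,\Phi]$ with $s\in J$ and $\mathrm{dev}_{f_e}(J)\le\varepsilon$ is contained in $I_e$.*

*The breakpoints are integers, and the slopes have encoding length $\mathrm O(L_\varepsilon)$.*

*Proof.* We describe the construction to the right of $t_0=\bar x(e)$. The left side is symmetric. If $t_0=\Phi$, there is nothing to construct on the right.

Otherwise, let $t_{i+1}$ be the largest integer in $[t_i,\Phi]$ with $\mathrm{dev}_{f_e}([t_i,t_{i+1}])\le\varepsilon/4$. Binary search finds it with $\mathrm O(\log^2\Phi)$ evaluations. The sequence increases strictly until it reaches $\Phi$, and is constant afterwards. Let $j$ be the least positive multiple of $16$ such that

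$$t_{j+16}-t_0\le2(t_j-t_0).$$

Each failure of this inequality more than doubles the distance from $t_0$, so $j=\mathrm O(\log\Phi)$.

The right end of $I_e$ is $t_{j+16}$. On $[t_0,t_{j+16}]$, let $h_e$ be the linear interpolant of $f_e$ at the points $t_i$, plus the penalty

$$\frac{\varepsilon}{4}\cdot\frac{t-t_0}{t_j-t_0}.$$

After the two sides are joined, both the interpolant and the penalty are convex. The interpolation error lies in $[0,\varepsilon/4]$ and the penalty lies in $[0,\varepsilon/2]$. Both vanish at $t_0$. This proves (i).

In (ii), the bound on $h_e(s)-f_e(s)$ forces $s\le t_j$. Suppose that $J$ extends beyond $t_{j+16}$. Then $t_{j+16}<\Phi$, so $t_j<t_{j+1}<\dots<t_{j+16}$. By maximality, each of the eight intervals $[t_{j+2i},t_{j+2i+2}]\subseteq J$, for $0\le i\le7$, has deviation greater than $\varepsilon/4$. Lemma 2.1 gives $\mathrm{dev}_{f_e}(J)>\varepsilon$, a contradiction. $\square$

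Let $T$ be the box of integer points of $\prod_e I_e$, and put $h(x)=\sum_e h_e(x(e))$. We can write

$$h(x)=h_0+\langle p,x\rangle+\sum_{i=1}^N|w_i(x)|,\qquad w_i(x)=\sigma_i\,(x(e_i)-\tau_i).$$

Here $\tau_i$ is a breakpoint of $h_{e_i}$ and $2\sigma_i\ge0$ is the jump in slope there. We add a zero term if necessary, so that $1\le N=\mathrm O(n\log\Phi)$.

### 4.2 Smoothing

Put $A=\Phi\max_i\sigma_i$. Let $\Lambda$ be the least positive integer with $2^{\Lambda-1}\ge1+8N\Lambda A/\varepsilon$, and set

$$\mu=\frac{\varepsilon}{8N\Lambda}.$$

Then $\Lambda=\mathrm O(L_\varepsilon)$ and $\ln(1+A/\mu)\le\Lambda-1$.

The function $\theta(t)=|t|-\ln(1+|t|)$ has derivatives $\theta'(t)=t/(1+|t|)$ and $\theta''(t)=(1+|t|)^{-2}$. Define

$$\tilde h(x)=h_0+\langle p,x\rangle+\mu\sum_{i=1}^N\theta\bigl(w_i(x)/\mu\bigr),\qquad H=\omega+\tilde h .$$

The function $\tilde h$ is separable and convex. We denote by $\tilde h_e$ the term obtained from $h_e$. Since $|w_i|\le A$ on $T$,

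$$0\le h-\tilde h\le N\mu(\Lambda-1)=\frac{\varepsilon}{8}-N\mu\quad\text{on }T.\tag{4.1}$$

The same bounds hold for each $h_e-\tilde h_e$ on $I_e$.

For $x\in T$, define the seminorm

$$\|v\|_x=\max_i\frac{\sigma_i|v(e_i)|}{\mu+|w_i(x)|}.$$

Choose a positive integer $q=\mathrm O(L_\varepsilon)$ such that $2^{-q}\le\sigma_i/(\mu+\sigma_i\Phi)$ whenever $\sigma_i>0$. Then

$$\|v\|_x=0\quad\text{or}\quad\|v\|_x\ge2^{-q}\qquad(x\in T,\ v\in\mathbb Z^E).\tag{4.2}$$

**Lemma 4.2.** *Let $x,z\in T$ satisfy $\|z-x\|_x\le1/2$, and let $v\in\mathbb R^E$. Then:*

(i) $\|v\|_z\ge\|v\|_x/2$;

(ii) $\tilde h(z)\le\tilde h(x)+\langle\nabla\tilde h(x),z-x\rangle+2N\mu\|z-x\|_x^2$;

(iii) $|\langle\nabla\tilde h(z)-\nabla\tilde h(x),v\rangle|\le4N\mu\,\|z-x\|_x\,\|v\|_x$.

*Proof.* For each real point $x'$ on the segment from $x$ to $z$, the ratio $(\mu+|w_i(x')|)/(\mu+|w_i(x)|)$ lies in $[1/2,3/2]$. This gives (i). It also gives

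$$\bigl|\langle v,\nabla^2\tilde h(x')v'\rangle\bigr|
=\Bigl|\mu\sum_i\frac{\sigma_i^2\,v(e_i)v'(e_i)}{(\mu+|w_i(x')|)^2}\Bigr|
\le4N\mu\|v\|_x\|v'\|_x$$

for all $v,v'$. Integration along the segment yields (ii) and (iii). $\square$

The next lemma explains the use of $f^{z,\varepsilon}$. Any improvement for this function either lowers $G$ substantially or lowers $H$ at a definite rate.

**Lemma 4.3.** *Let $z\in\mathcal F\cap T$ satisfy $h(z)-f(z)\le\varepsilon/4$, and put $g=f^{z,\varepsilon}$. Suppose that $y\in\mathcal F$ satisfies $(\omega+g)(y)<(\omega+g)(z)$ and $G(y)>G(z)-\varepsilon$. Then $y\in T$ and*

$$H(y)<H(z)-\frac{\mu}{8}\min\{1,\|y-z\|_z\}.$$

*Proof.* Let $\kappa(t)=t-t^2/2$ for $0\le t\le1$, and $\kappa(t)=1/2$ for $t\ge1$. Note that $\kappa(t)\ge\min\{1,t\}/2$. Define

$$\psi_e(t)=\tilde h_e(t)+\frac{\mu}{4}\sum_{i:\,e_i=e}\kappa\!\left(\frac{\sigma_i|t-z(e)|}{\mu+|w_i(z)|}\right).$$

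We first check that $\psi_e$ is convex. Where the argument of $\kappa$ lies in $(0,1)$, the $i$-th added term has second derivative

$$-\frac{\mu\sigma_i^2}{4(\mu+|w_i(z)|)^2}.$$

In that range, $\mu+\sigma_i|t-\tau_i|\le2(\mu+|w_i(z)|)$. The $i$-th smoothed term of $\tilde h_e$ has second derivative $\mu\sigma_i^2/(\mu+\sigma_i|t-\tau_i|)^2$, so the sum of the two is nonnegative. The added term has a convex kink at $z(e)$, is continuously differentiable elsewhere, and is constant where the argument exceeds $1$. Hence $\psi_e$ is convex.

Since $g(z)=f(z)$, the assumptions give

$$\sum_e(g_e-f_e)(y(e))<G(z)-G(y)<\varepsilon .$$

All summands are nonnegative, so each is less than $\varepsilon$. Fix $e$ with $y(e)\ne z(e)$. By Lemma 2.2, $y(e)$ lies in an interval $J$ with ends $z(e)$ and $b$, such that $g_e$ is affine on $J$, $g_e(b)=f_e(b)+\varepsilon$, and $\mathrm{dev}_{f_e}(J)\le\varepsilon$. Also $(h_e-f_e)(z(e))\le\varepsilon/4$, because all terms of $h-f$ are nonnegative. Lemma 4.1 (ii) gives $J\subseteq I_e$. It follows that $y\in T$.

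By Lemma 4.1 (i) and (4.1),

$$\psi_e(b)\le f_e(b)+\frac{3\varepsilon}{4}+\frac{N\mu}{8},\qquad
\psi_e(z(e))\ge f_e(z(e))-\frac{\varepsilon}{8}+N\mu .$$

Thus $\psi_e(b)-\psi_e(z(e))\le g_e(b)-g_e(z(e))$. As $\psi_e-g_e$ is convex on $J$, we obtain

$$\psi_e(y(e))-\psi_e(z(e))\le g_e(y(e))-g_e(z(e)).$$

This also holds when $y(e)=z(e)$. Sum over $e$ and add $\omega(y)-\omega(z)$ to get

$$H(y)-H(z)+\frac{\mu}{4}\sum_{i=1}^N\kappa\!\left(\frac{\sigma_i|y(e_i)-z(e_i)|}{\mu+|w_i(z)|}\right)<0 .$$

Keeping only the largest term of the sum proves the lemma. $\square$

### 4.3 Choice of a Radius

**Lemma 4.4.** *Let $\gamma:[0,2\delta]\to\mathbb Q$ be nondecreasing and nonnegative, and let $q\ge1$ be an integer. With $\mathrm O(q)$ evaluations of $\gamma$ at multiples of $2^{-q}\delta$, one can find such a multiple $r\in[0,\delta]$ with*

$$\gamma(r+s)-\gamma(r)\le\frac{6q\,\gamma(2\delta)}{\delta}\,s\qquad\text{for all }s\in[2^{-q}\delta,\ \delta].$$

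*Proof.* Give an interval $[a,a+\rho]\subseteq[0,\delta]$ the score

$$m(a,\rho)=\frac1\rho\left(\gamma(a+\rho)-\gamma(a)+\frac{\gamma(a+2\rho)-\gamma(a+\rho)}{q}\right).$$

The average score of its two halves is

$$\frac1\rho\left(\gamma(a+\rho)-\gamma(a)+\frac{\gamma(a+3\rho/2)-\gamma(a+\rho/2)}{q}\right)\le\Bigl(1+\frac1q\Bigr)m(a,\rho).$$

Start from $[0,\delta]$, whose score is at most $\gamma(2\delta)/\delta$, and pass $q$ times to a half of minimum score. Since $(1+1/q)^q<3$, every interval visited has score at most $3\gamma(2\delta)/\delta$. Let $r$ be the left end of the last one.

Given $s$, take the visited interval $[a,a+\rho]$ with $s\le\rho<2s$. It contains $r$, so $[r,r+s]\subseteq[a,a+2\rho]$. Therefore

$$\gamma(r+s)-\gamma(r)\le\gamma(a+2\rho)-\gamma(a)\le q\rho\,m(a,\rho)\le\frac{6q\,\gamma(2\delta)}{\delta}\,s.\qquad\square$$

### 4.4 Algorithm

Set $\delta=1/(1000\,qN)$. For a current point $x\in\mathcal F\cap T$ and $r\ge0$, define

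$$\lambda(y)=\omega(y)+\langle\nabla\tilde h(x),y\rangle,\qquad B(r)=\{y\in T\mid\|y-x\|_x\le r\}.$$

The set $B(r)$ is a box containing $x$. One call to (LIN) therefore gives a minimizer $z_r$ of $\lambda$ over $\mathcal F\cap B(r)$, and with it the gain

$$\gamma(r)=\lambda(x)-\lambda(z_r).$$

The function $\gamma$ is nonnegative and nondecreasing.

**Procedure DESCENT**

**Step 0:** Construct $T$, $h$, $\mu$, $q$ and $\delta$. Set $x:=\bar x$.

**Step 1:** If $G(x)\le G(\bar x)-\varepsilon/8$, return $x$ as outcome (a).

**Step 2:** If $\gamma(2\delta)\ge9N\mu\delta^2$, set $x:=z_{2\delta}$ and go to Step 1.

**Step 3:** Find $r$ by Lemma 4.4 and set $z:=z_r$. If $G(z)\le G(\bar x)-\varepsilon/8$, return $z$ as outcome (a).

**Step 4:** Call the improvement routine on $(z,f^{z,\varepsilon})$. If it fails, return $z$ as outcome (b). If it returns $y$, set $x:=y$ and go to Step 1.

### 4.5 Proof of Theorem 3.3

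Any output has the required property by the stopping rules. It remains to show that the procedure is well defined and stops soon. We prove by induction that, when Step 2 is reached after $k$ earlier visits,

$$x\in\mathcal F\cap T\qquad\text{and}\qquad H(x)\le G(\bar x)-kN\mu\delta^2.\tag{4.3}$$

For $k=0$, this follows from $\tilde h(\bar x)\le h(\bar x)=f(\bar x)$. Assume (4.3), and suppose that Step 2 is reached once more.

[Case 1: $x$ is updated in Step 2] Lemma 4.2 (ii) gives

$$H(z_{2\delta})\le H(x)-\gamma(2\delta)+8N\mu\delta^2\le H(x)-N\mu\delta^2,$$

and $z_{2\delta}\in\mathcal F\cap T$, as required.

[Case 2: $x$ is updated in Step 4] Since $r\le\delta$ and $\gamma(r)\ge0$, Lemma 4.2 (ii) gives

$$H(z)\le H(x)+2N\mu\delta^2.\tag{4.4}$$

Together with (4.1) and (4.3), this yields

$$G(z)\le\omega(z)+h(z)\le G(\bar x)+\varepsilon/8 .$$

The procedure has stopped at neither $z$ nor $y$, so both $G(z)$ and $G(y)$ exceed $G(\bar x)-\varepsilon/8$. Hence $h(z)-f(z)<\varepsilon/4$ and $G(y)>G(z)-\varepsilon/4$. Lemma 4.3 applies and shows that $y\in T$. Put $s=\|y-z\|_x$. By Lemmas 4.3 and 4.2 (i),

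$$H(y)<H(z)-\frac{\mu}{16}\min\{1,s\}.\tag{4.5}$$

We claim that $s>\delta$. Suppose instead that $s\le\delta$. The triangle inequality gives $y\in B(r+s)$, and (4.2) shows that $s=0$ or $s\ge2^{-q}\delta$. Since $\gamma(2\delta)<9N\mu\delta^2$, in both cases the choice of $r$ gives

$$\lambda(z)-\lambda(y)\le\gamma(r+s)-\gamma(r)\le54\,qN\mu\delta s .$$

The convexity of $\tilde h$ and Lemma 4.2 (iii) now imply

$$\begin{aligned}
H(y)-H(z)&\ge\omega(y)-\omega(z)+\langle\nabla\tilde h(z),y-z\rangle\\
&\ge\lambda(y)-\lambda(z)-4N\mu\delta s\\
&\ge-58\,qN\mu\delta s\ \ge\ -\mu s/16 .
\end{aligned}$$

This contradicts (4.5) and proves the claim. Combining (4.4) and (4.5), we obtain

$$H(y)\le H(x)+2N\mu\delta^2-\mu\delta/16\le H(x)-N\mu\delta^2 .$$

This completes the induction.

Whenever Step 2 is reached, (4.1) and the test in Step 1 give

$$H(x)\ge G(x)-\varepsilon/8>G(\bar x)-\varepsilon/4 .$$

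By (4.3), the number of visits to Step 2 is at most

$$1+\frac{\varepsilon}{4N\mu\delta^2}=1+\frac{2\Lambda}{\delta^2}=\mathrm O(n^2L_\varepsilon^5).$$

Each visit leads to $\mathrm O(q)$ calls to (LIN) and at most one call to the improvement routine.

Finally, $H$ occurs only in the analysis, so no logarithm is evaluated. The gradient of $\tilde h$ is rational, because $\theta'(t)=t/(1+|t|)$. All iterates lie in $\{0,\dots,\Phi\}^E$. Every number handled therefore has encoding length polynomial in $n$ and $L_\varepsilon$. $\square$

## 5 Necessity of the Two Oracles

### 5.1 Result

Theorem 3.1 fails if either oracle is removed, or if (LIN) is available only for the full box.

**Theorem 5.1.** *Let $\omega=0$, and consider deterministic algorithms for (SC) that have a membership oracle for $\mathcal F$.*

(i) *If the only further oracles are (TEST) and linear optimization over the whole of $\mathcal F$, then $\Omega(\sqrt\Phi)$ calls are needed in the worst case, even for $n=1$ and $M\le\Phi$.*

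(ii) *If the only further oracle is (LIN), then for even $n$ at least $2^{n/2}/(n+1)$ calls are needed in the worst case, even for $\Phi=2$ and $M=1$.*

The instances used for (i) have nonnegative objectives and optimal value zero. Hence (LIN) cannot be dropped from Theorem 3.2 either.

### 5.2 Proof of Theorem 5.1

[Proof of (i)] Let $\Phi=2K^2$, and put $S_i=\{iK,\dots,iK+K-1\}$ for $1\le i\le2K-1$. Consider the sets

$$\mathcal F=\{0,t_1,\dots,t_{2K-1},\Phi\},\qquad t_i\in S_i,$$

with $x_0=0$. Let $f(t)$ be the distance from $t$ to $S_K$. The unique minimizer is $t_K$.

An adversary fixes the points $t_i$ only when necessary. Linear optimization over $\mathcal F$ is answered by $0$ or $\Phi$. A query at a point not yet fixed is answered by declaring that point outside $\mathcal F$. By convexity, the answer to (TEST) at a known point depends only on its predecessor and successor in $\mathcal F$. The adversary fixes these at values not yet excluded.

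Each call thus excludes at most one value, or extends the known initial or final segment of $\mathcal F$ by at most one point. After fewer than $K-1$ calls, $t_K$ is not fixed and has at least two possible values.

[Proof of (ii)] Let $f(x)=\sum_e|x(e)-1|$ on $\{0,1,2\}^E$, and let $x_0=\mathbf 0$. Put $\mathcal F_0=\{x\mid f(x)>n/2\}$. For each $y$ with $f(y)=n/2$, put $\mathcal F_y=\mathcal F_0\cup\{y\}$. The number of such $y$ is

$$\binom{n}{n/2}2^{n/2}\ge\frac{2^{3n/2}}{n+1}.$$

Run the algorithm on $\mathcal F_0$, and consider a call to (LIN) with box $B$. If $y\in B$ is not a corner of $B$, then some $y(e)$ lies strictly between its bounds, so $y(e)=1$. Changing this entry to $0$ and to $2$ gives two points of $\mathcal F_0\cap B$ with midpoint $y$. The answer for $\mathcal F_0$ is therefore valid for $\mathcal F_y$, unless $y$ is one of the at most $2^n$ corners of $B$. A membership call rules out at most one $y$.

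After fewer than $2^{n/2}/(n+1)$ calls, some $\mathcal F_y$ is consistent with all the answers. The output lies in $\mathcal F_0$, whereas the unique minimizer over $\mathcal F_y$ is $y$. $\square$

## 6 Separable Convex Optimization on Neighbor Systems

### 6.1 Theorems

We first express optimality in terms of linear objectives, for arbitrary $\mathcal F$ and $\omega$. Call distinct points $x,y\in\mathcal F$ *adjacent* if, for some $c\in\mathbb R^E$, they are the only minimizers of $\omega+\langle c,\cdot\rangle$ over $\mathcal F\cap\mathrm{box}(x,y)$. Shao and Xu [19] define valuated jump systems through such pairs. The following lemma is a general form of the criteria in [2] and [20, Theorem 6.2]. Its tie-breaking argument is close to one in [19].

**Lemma 6.1.** *Let $g$ be separable convex. If $x\in\mathcal F$ does not minimize $\omega+g$ over $\mathcal F$, then some point adjacent to $x$ has a smaller value.*

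One consequence is a reduction to small domains. It requires no closure of the class under scaling.

**Corollary 6.2.** *Suppose that $\|x-y\|_\infty\le k$ for all adjacent $x,y$, where $k$ is known. Then (SC) reduces to $\mathrm O(n^3L^7)$ calls to (LIN) and $\mathrm O(n^3L^6)$ minimizations of functions $\omega+g$, with $g$ separable convex, over restrictions of $\mathcal F$ to boxes of side at most $2k$.*

*Proof.* By Lemma 6.1, minimizing over the points within $\ell_\infty$-distance $k$ of $z$ gives an exact improvement routine. Apply Theorem 3.1. $\square$

Now let $D$ be the set of the $2n^2$ vectors in $\{0,\pm1\}^E$ with one or two nonzero entries. A *neighbor* of $x\in\mathcal F$ is the first point of $\mathcal F$ in a sequence $x+d,x+2d,\dots$ with $d\in D$. Following [8], $\mathcal F$ is an *all-neighbor system* if, whenever $x,y\in\mathcal F$ differ in coordinate $e$, some neighbor of $x$ in $\mathrm{box}(x,y)$ differs from $x$ in that coordinate.

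A membership oracle cannot give a polynomial algorithm for this class. Even distinguishing $\{0\}$ from the sets $\{0,t\}$ takes $\Omega(\Phi)$ calls. We therefore allow a search along a line.

> **(LINE)** Given $x\in\mathcal F$, $d\in D$ and an integer $\beta\ge0$, return the largest integer $t\in[0,\beta]$ with $x+td\in\mathcal F$.

**Theorem 6.3.** *Let $\omega=0$ and let $\mathcal F\subseteq\{0,\dots,\Phi\}^E$ be an all-neighbor system. Then (SC) can be solved with $\mathrm O(n^6L^7)$ calls to (LINE) and further work polynomial in $n$ and $L$, whatever the sizes of the holes of $\mathcal F$.*

**Remark 6.4.** Our bounds depend on $\log M$, whereas those of [20, 21] do not. We leave open whether this dependence can be removed from Theorem 3.1. We also do not know whether (LIN) can be weakened there to finding a point of $\mathcal F$ in a given box.

### 6.2 Proofs

#### 6.2.1 Proof of Lemma 6.1

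Among the points of $\mathcal F$ better than $x$, choose $y$ with $\|y-x\|_1$ smallest. Replace each $g_e$ by its chord between $x(e)$ and $y(e)$, taking a constant if these coincide. The resulting affine function $a$ satisfies $a\ge g$ on $\mathrm{box}(x,y)$, with equality at $x$ and $y$.

Every other point $z\in\mathcal F\cap\mathrm{box}(x,y)$ is closer to $x$ than $y$ is. Hence

$$(\omega+a)(z)\ge(\omega+g)(z)\ge(\omega+a)(x)>(\omega+a)(y).$$

The function $\|\cdot-x\|_1$ is affine on the box. Add to $a$ the positive multiple of it that makes the values at $x$ and $y$ equal. All other points then have strictly larger values, so $x$ and $y$ are adjacent. $\square$

#### 6.2.2 Proof of Theorem 6.3

We use two published facts. For each box $B$ meeting an all-neighbor system $\mathcal F$, the polytope $\mathrm{conv}(\mathcal F\cap B)$ is bisubmodular [20, Theorem 4.3]. The extreme rays of the tangent cones of a bisubmodular polyhedron are spanned by vectors of $D$ [1, Theorem 3.5]. Consequently,

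$$\text{every edge of }\mathrm{conv}(\mathcal F\cap B)\text{ is parallel to a vector of }D.\tag{6.1}$$

[The improvement routine] If $x$ and $y$ are adjacent, they span an edge of $\mathrm{conv}(\mathcal F\cap\mathrm{box}(x,y))$ containing no other point of $\mathcal F$. By (6.1), $y$ is a neighbor of $x$. Binary search on $\beta$ finds all neighbors of $x$ with $\mathrm O(n^2\log\Phi)$ calls to (LINE). By Lemma 6.1, inspecting them is an exact improvement routine.

[A parametric sweep] For (LIN) we use the parametric method of Gass and Saaty [6] with known edge directions (cf. [13]). For $c\in\mathbb Z^E$ and an integer $K\ge2$, put

$$c[K]=K^nc+(1,K,\dots,K^{n-1}).$$

If $v$ is a nonzero integer vector with $\|v\|_\infty<K$, then $\langle c[K],v\rangle\ne0$. Moreover, it has the sign of $\langle c,v\rangle$ when the latter is nonzero.

Suppose that we know the minimizer $x$ of an integer vector $c_0$ over $\mathcal F\cap B$, where $c_0$ is orthogonal to no member of $D$. We show that any integer vector $c$ can then be minimized over $\mathcal F\cap B$ with $\mathrm O(n^2)$ calls to (LINE). Let

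$$K=1+\max\{\Phi,4\|c_0\|_\infty\},\qquad c_1=c[K],\qquad c_t=(1-t)c_0+tc_1 .$$

A minimizer of $c_1$ also minimizes $c$, and $c_1$ is orthogonal to no member of $D$. No $c_t$ with $0<t<1$ is orthogonal to two nonparallel vectors $d,d'\in D$. Otherwise $c_1$ would be orthogonal to the nonzero vector $\langle c_0,d'\rangle d-\langle c_0,d\rangle d'$, whose entries are less than $K$ in absolute value.

By (6.1), the minimizer of $c_t$ is unique and constant between consecutive values of $t$ at which $c_t$ is orthogonal to some $d\in D$. At such a value, the optimal face contains the current minimizer and is a point or a segment parallel to $d$. Choose the sign of $d$ so that $\langle c_1,d\rangle<0$. The next minimizer is the last point of $\mathcal F\cap B$ on the ray from the current one in direction $d$. One call to (LINE) finds it. Processing these values of $t$ in increasing order completes the sweep.

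[Implementation of (LIN)] Given $x\in\mathcal F\cap B$, take boxes

$$\{x\}=B_0\subseteq B_1\subseteq\dots\subseteq B_{2n}=B,$$

each obtained from its predecessor by relaxing one bound. Let $\chi_e$ denote the $e$-th unit vector. Put $c^{(i)}=\chi_e[\Phi+1]$ if $B_i$ relaxes the upper bound of $e$, and $c^{(i)}=(-\chi_e)[\Phi+1]$ if it relaxes the lower bound. These vectors are orthogonal to no member of $D$.

Under $c^{(i)}$, every point of $B_i\setminus B_{i-1}$ costs more than every point of $B_{i-1}$. The minimizer of $c^{(i)}$ over $\mathcal F\cap B_{i-1}$ therefore remains the minimizer over $\mathcal F\cap B_i$. In particular, $x$ minimizes $c^{(1)}$ over $\mathcal F\cap B_1$.

For $i=1,\dots,2n-1$, sweep in $B_i$ from $c^{(i)}$ to $c^{(i+1)}$. Then sweep in $B$ from $c^{(2n)}$ to the required objective, scaled to be integral. This implements (LIN) with $\mathrm O(n^3)$ calls to (LINE). Theorem 3.1 now gives the stated bound. $\square$
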